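\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\psd}[1]{\mathcal{S}_+^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Symmetries of Non-compact Convex Sets and Their Lifts]
{Symmetries of Non-compact Convex Sets and a Fixed Point Theorem for Cone Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

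\begin{abstract}
In this paper we determine which connected algebraic groups of symmetries can be imposed on a semidefinite factorization without increasing its size. They are the groups that are triangular over the reals. For these groups, every semidefinite lift of an invariant closed convex set without lines can be replaced by an equivariant lift with no more and no larger blocks. The theorem extends to arbitrary cones definable in an o-minimal structure. Every other group has an invariant slack operator, of a nested pair of convex cones, with finite psd rank and no equivariant semidefinite factorization of any size. As applications, we show that the multiplicative assignment set, which has a lift by $n^2$ exponential cones, has psd rank $(27/4)^{n/3}$ up to a polynomial factor, and that approximating it within a constant factor is no cheaper. We also compute the psd rank of every irreducible symmetric cone, and show that Hildebrand's lift of the Lorentz-positive maps has optimal order.
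\end{abstract}
\maketitle

\section{Introduction}

A basic question in optimization is how small a conic program describing a given convex set can be. Yannakakis \cite{Yan} reduced it, for polytopes and linear programs, to the factorization of a slack matrix. Gouveia, Parrilo and Thomas \cite{GPT} did the same for convex bodies and arbitrary cones. Wang and Zhi \cite{WZ} treated non-compact sets, and asked more of a lift. The recession cone of the lift should project onto that of the set, and the lift of a cone should be a cone. Both requirements say that a non-compact symmetry of the set, a translation or a dilation, is present in the lift. A non-compact convex set may have many other symmetries, such as shears and scalings of the coordinates. This leads us to ask which symmetries can be demanded of a lift at no cost.

The question matters because equivariant lifts are far easier to analyse than general ones. Equivariant semidefinite lifts come from sums of squares in invariant spaces of functions \cite{FSP}. For finite groups such an analysis does not bound general lifts, which can be much smaller \cite{FSP,KPT}. For compact groups, an invariant spectrahedron has an equivariant linear matrix inequality \cite{BKM}. For non-compact groups, the closest results that we know concern the existence of lifts. Scheiderer \cite{Sch} used translates, and Bodirsky, Kummer and Thom \cite{BKT} used coordinate scalings, to show that certain cones of nonnegative polynomials have no semidefinite lift.

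{\bf Our contribution:} Call a connected matrix group {\it triangular} if it is upper triangular in some real basis.
\begin{itemize}
\item We prove that triangular symmetry is free (Theorems \ref{main} and \ref{lift}). A lift to any definable cone $K$ can be replaced by an equivariant lift to a minor of $K$, which also satisfies the recession condition of \cite{WZ}. If $K$ is a product of semidefinite cones, its minors are just its faces.
\item We prove the converse in a strong form (Theorem \ref{converse}). Every other connected algebraic group has an invariant slack operator with a semidefinite factorization but with no equivariant one. So the worst-case price of a continuous symmetry is either zero or infinite.
\item We apply the first theorem to lifts on which no symmetry is assumed. We determine the exponential growth rate of the psd rank of
\[C_n=\Big\{Z\in\R_+^{n\times n} \;\Big|\; \prod\nolimits_i Z_{i\sigma(i)}\ge1 \text{ for all permutations }\sigma\Big\}.\]
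The lower bound holds for every approximation factor, and remains exponential when semialgebraic cones of bounded dimension are allowed as well (Theorem \ref{assign}). The method differs from those used for polytopes in \cite{LRS,OAI}. We also find the psd rank of all irreducible symmetric cones (Theorem \ref{symm}), and the order of the psd rank of the cone of Lorentz-positive maps (Theorem \ref{lorentz}).
\end{itemize}

Section \ref{prelim} fixes notation and recalls the results that we use. Section \ref{equi} contains the fixed point theorem and its converse. Section \ref{appl} contains the applications.

\section{Preliminary}\label{prelim}

A convex cone is {\it proper} if it is closed, pointed and has interior points. We write $K^*$ for the dual cone, $\psd{k}$ for the cone of real positive semidefinite (psd) $k\times k$ matrices, $\|\cdot\|$ for the Frobenius norm, and $\B$ for the unit ball. Throughout, $K=K_1\times\cdots\times K_r$ is a product of proper cones in a Euclidean space $E=E_1\oplus\cdots\oplus E_r$; the case $r=1$ is included. The group of block diagonal maps preserving $K$ is $\Aut(K)$. The Lie algebra of $\Aut(\psd{k})$ is $\mathfrak{gl}_k$. Hence a simply connected Lie group acts on $\psd{k}$ by $Z\mapsto R(g)ZR(g)^T$, where $R$ is a representation on $\R^k$.

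A {\it $K$-lift} of a convex set $C\subset\R^n$ is an expression $C=\pi(K\cap L)$ with $L$ affine and $\pi$ linear. It is {\it proper} if $L$ meets $\inte K$. The {\it psd rank} of $C$ is the least $k$ for which $C$ has an $\psd{k}$-lift. The recession cone of $C$ is $0^+C$.

A {\it kernel} is a function $S:X\times Y\to\R_+$. A {\it $K$-factorization} of $S$ consists of maps $A:X\to K$ and $B:Y\to K^*$ with $S(x,y)=\ip{A(x)}{B(y)}$. It is {\it nondegenerate} if some finite sum of values of $A$ lies in $\inte K$ and some finite sum of values of $B$ lies in $\inte K^*$. The {\it slack operator} of $C$ is the kernel $y(x)$, where $x\in C$ and $y$ is an affine function with $\inf_Cy=0$. Conic duality gives the following half of the factorization theorem.

\begin{theorem}\cite{GPT,WZ}\label{dual}
Let $C=\pi(K\cap L)$ be non-empty, and let $F$ be the smallest face of $K$ containing $K\cap L$. If the affine function $y$ is bounded below on $C$, there is $b\in F^*$ with $y(\pi Z)-\inf_Cy=\ip{Z}{b}$ for all $Z\in K\cap L$.
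\end{theorem}

Thus the slack operator has an $F$-factorization. If all affine functions $y\ge0$ on $C$ are allowed, there is an $(F\times\R_+)$-factorization.

We fix an o-minimal expansion of the real field, and {\it definable} refers to it, with parameters. In Sections \ref{nontri} and \ref{appl} it means semialgebraic. The structure $\R_{\exp}$ \cite{Wil} also covers exponential and power cones.

\begin{theorem}\cite{vdD}\label{omin}
A definable family of non-empty sets has a definable choice function. A bounded definable function on an interval has limits at both ends. A definable subgroup of $\GL_n(\R)$ is closed.
\end{theorem}

A {\it triangular group} $T$ is a connected Lie subgroup of $\GL_n(\R)$ conjugate to a group of upper triangular matrices. It is simply connected. It has one-parameter subgroups $\Gamma_1,\dots,\Gamma_l$ such that $T_j=\Gamma_1\cdots\Gamma_j$ is a subgroup normalized by $\Gamma_{j+1}$ and $T_l=T$. We always assume that the $\Gamma_j$ are definable. This is automatic in $\R_{\exp}$, and can be arranged semialgebraically when $T$ is the identity component of an algebraic group. Affine maps of $\R^n$ are regarded as matrices of order $n+1$.

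\begin{define}
Let a Lie group $G$ act on $X$ and $Y$. A kernel is {\it invariant} if $S(gx,gy)=\chi(g)S(x,y)$ for a continuous character $\chi:G\to\R_{>0}$. A factorization is {\it equivariant} if there is a continuous homomorphism $\rho:G\to\Aut(K)$ with
\[A(gx)=\rho(g)A(x),\qquad B(gy)=\chi(g)\rho(g)^{-T}B(y).\]
If $G$ acts affinely on $C$, a lift is {\it equivariant} if there is a continuous homomorphism $\rho:G\to\Aut(K)$ with $\rho(g)L=L$ and $\pi(\rho(g)Z)=g\pi(Z)$ for $Z\in L$.
\end{define}

Closed convex cones {\it converge} when their distance functions converge pointwise. Faces are regarded as proper cones in their linear spans.

\begin{define}
A {\it minor} of a proper cone is a cone obtained from it by finitely many of these operations: applying a linear isomorphism, passing to a face, passing to the dual of a face of the dual, and passing to a proper cone which is a limit of isomorphic copies. A minor of $K_1\times\cdots\times K_r$ means a product of minors of the factors.
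\end{define}

\section{Equivariant lifts of non-compact convex sets}\label{equi}

\subsection{$G$ is triangular}
Borel's fixed point theorem \cite{Bor}, in its real form \cite{Vin}, says that a triangular group fixes a point of every non-empty invariant compact subset of projective space. We apply the same idea to isomorphism classes of factorizations. Three lemmas prepare for this.

\begin{lemma}\label{choice}
If $S$ and $K$ are definable and $S$ has a $K$-factorization, then it has a definable one.
\end{lemma}
\begin{proof}
Let $M=\spn A(X)$ and $M'=\spn B(Y)$, with bases $A(x_i)$ and $B(y_j)$. Choose definably $A'(x)\in K\cap M$ and $B'(y)\in K^*\cap M'$ such that
\[\ip{A'(x)}{B(y_j)}=S(x,y_j),\qquad \ip{A(x_i)}{B'(y)}=S(x_i,y)\]
for all $i,j$. Then $A'(x)-A(x)\perp M'$ and $B'(y)-B(y)\perp M$. Therefore $\ip{A'(x)}{B'(y)}=\ip{A(x)}{B'(y)}=S(x,y)$.
\end{proof}

The next lemma is a variant of the rescaling of factorizations in \cite{BDP,BPT}. We let the cone move too, as in Benz\'ecri's compactness theorem \cite{Ben}. For $a\in K$ put $I(a)=(a-K)\cap(K-a)$.

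\begin{lemma}\label{normal}
Let $K\subset\R^m$ be proper. Let $\mathcal A\subset K$ and $\mathcal B\subset K^*$ be convex sets meeting $\inte K$ and $\inte K^*$, with $\ip{a}{b}\le1$ on $\mathcal A\times\mathcal B$. There are $h\in\GL_m(\R)$ and a constant $c$, depending only on $m$, such that
\begin{enumerate}
\item $h\mathcal A$ and $h^{-T}\mathcal B$ lie in $c\B$;
\item $hK$ contains a unit ball with centre in $c\B$, and $|z|\le c|z+z'|$ for $z,z'\in hK$.
\end{enumerate}
If a compact orthogonal group $H$ preserves $K$ and $\mathcal A$, then $h$ can be chosen to commute with $H$.
\end{lemma}
\begin{proof}
The sets $I(a)$, $a\in\mathcal A$, are uniformly bounded because $\mathcal B$ meets $\inte K^*$. Choose $a\in\mathcal A$ for which $\vol I(a)$ exceeds half of its supremum. We have $I(a')+I(a'')\subset I(a'+a'')$, so $(\vol I)^{1/m}$ is concave by the Brunn--Minkowski inequality. We may therefore average $a$ over $H$.

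Let $h$ be the positive definite map taking the John ellipsoid of the symmetric body $I(a)$ to $\B$. It commutes with $H$. After applying it we have $\B\subset I(a)\subset\sqrt m\,\B$. Then $a+\B\subset K$, $|a|\le\sqrt m$, and $|b|\le\ip{a}{b}\le1$ for $b\in\mathcal B$.

For $a'\in\mathcal A$, the set $I(a+a')$ contains $\B+[-a',a']$ and has volume at most $2^{m+1}\vol I(a)$. This bounds $|a'|$ in terms of $m$. Finally, let $z,z'\in K$ and $s=|z+z'|$. Then $sa-z-z'\in K$, so $z\in sI(a)$ and $|z|\le\sqrt m\,s$.
\end{proof}

\begin{lemma}\label{closed}
Let $K_\nu\to K$ and $K_\nu'\to K'$, where all cones are proper. Let $a_\nu\to a\in\inte K$ and $a_\nu'\to a'\in\inte K'$. If invertible maps $h_\nu$ satisfy $h_\nu K_\nu=K_\nu'$ and $h_\nu a_\nu=a_\nu'$, then a subsequence converges to an invertible $h$ with $hK=K'$.
\end{lemma}
\begin{proof}
For large $\nu$ the sets $I(a_\nu)$, formed in $K_\nu$, contain a fixed ball about the origin. They are uniformly bounded, since otherwise $K\cap-K\ne\{0\}$. The same holds for $I(a_\nu')=h_\nu I(a_\nu)$. So $h_\nu$ and $h_\nu^{-1}$ are bounded.
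\end{proof}

\begin{corollary}\label{minors}
Every minor of $\psd{k}$ is isomorphic to $\psd{j}$ for some $j\le k$.
\end{corollary}
\begin{proof}
Only limits need attention. Let $h_\nu\psd{k}\to K'$ and $a'\in\inte K'$. Automorphisms act transitively on $\inte\psd{k}$, so we may assume that $h_\nu$ maps the identity matrix to $a'$ for large $\nu$. Now apply Lemma \ref{closed}.
\end{proof}

\begin{theorem}\label{main}
Let $K$ be definable. Let a triangular group $T$ act definably on $X$ and $Y$, and let $S\not\equiv0$ be a definable invariant kernel. If $S$ has a $K$-factorization, then it has a definable, nondegenerate, $T$-equivariant factorization through a minor of $K$.

Suppose in addition that $S$ is invariant under a compact group $H$ commuting with $T$, and has a definable $H$-equivariant $K$-factorization. Then the new factorization can be taken $(H\times T)$-equivariant.
\end{theorem}

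\begin{proof}
By Lemma \ref{choice}, the first statement is the case $H=\{1\}$ of the second. Among definable $H$-equivariant factorizations through definable minors of $K$, choose $\Phi=(K,A,B)$ of least dimension; we rename its cone $K$.

Every such factorization of this dimension is nondegenerate. Otherwise $A(X)$ lies in a smaller face of $K$, or $B(Y)$ lies in a smaller face of $K^*$. The smallest such face is $H$-invariant, and passing to it lowers the dimension.

Choose inner products on the $E_i$ invariant under $\rho(H)$. Let $\mathcal G$ be the group of invertible block diagonal maps commuting with $\rho(H)$. For $h\in\mathcal G$ and $g\in T$ put
\[h\Phi=(hK,\,hA,\,h^{-T}B),\qquad \Phi^g=(K,\,A\circ g,\,\chi(g)^{-1}B\circ g).\]
These are again $H$-equivariant factorizations of $S$, with the same $\rho$, and $(\Phi^g)^{g'}=\Phi^{gg'}$. The character $\chi$ is definable on $T$ because $S\not\equiv0$. Write $\Phi\cong\Phi'$ if $\Phi'\in\mathcal G\Phi$.

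We first show that $\Phi$ can be chosen with $\Phi^g\cong\Phi$ for all $g\in T$. Suppose this holds for $g\in T_{j-1}$, and let $\Gamma=\Gamma_j$. Put $p(x)=1+|A(x)|$ and $q(y)=1+|B(y)|$. For $\gamma\in\Gamma$, the vectors
\[A(\gamma x)/p(x)\quad\text{and}\quad \chi(\gamma)^{-1}B(\gamma y)/q(y)\]
have inner product $S(x,y)/(p(x)q(y))\le1$. Apply Lemma \ref{normal} to their convex hulls in each factor. Definable choice gives a definable family $h_\gamma\in\mathcal G$ such that
\[\Phi_\gamma=h_\gamma\Phi^\gamma=(K_\gamma,A_\gamma,B_\gamma)\]
satisfies $|A_\gamma(x)|\le cp(x)$, $|B_\gamma(y)|\le cq(y)$, and condition (2) in each factor, with $c$ independent of $\gamma$.

Let $\gamma$ tend to one end of $\Gamma\cong\R$. By Theorem \ref{omin}, $A_\gamma(x)$, $B_\gamma(y)$ and $\operatorname{dist}(z,K_\gamma)$ converge for all $x,y,z$, and the limits are definable. They form an $H$-equivariant factorization $\Phi_\infty$ of $S$. Its cone is proper by (2), and so is a minor. By minimality, $\Phi_\infty$ is nondegenerate.

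Since $\Gamma$ normalizes $T_{j-1}$, we have
\[(\Phi_\gamma)^g\cong\Phi_\gamma\quad(g\in T_{j-1}),\qquad (\Phi_\gamma)^g\cong\Phi_{\gamma g}\quad(g\in\Gamma).\]
In both cases the left side tends to $(\Phi_\infty)^g$ and the right side to $\Phi_\infty$. Choose finitely many points of $X$ over which the sum of the first map is interior for both limits. Lemma \ref{closed}, applied to these sums, shows that the isomorphisms converge along a subsequence. Hence $(\Phi_\infty)^g\cong\Phi_\infty$ for all $g\in T_j$, and the induction continues with $\Phi_\infty$.

It remains to choose the isomorphisms multiplicatively. The set
\[\widehat T=\{(g,h)\in T\times\mathcal G\mid \Phi^g=h\Phi\}\]
is a definable group, hence a Lie group, and it projects onto $T$. The kernel $N$ fixes a point $a\in\inte K$. It preserves the convex body $I(a)$, so it is compact. On the Lie algebra of $\widehat T$ consider the invariant form $\tr(\eta\eta')$, where $\eta,\eta'$ are the components acting on $E$. It is negative definite on the ideal $\operatorname{Lie}N$. The orthogonal complement of $\operatorname{Lie}N$ is therefore an ideal that projects isomorphically onto $\operatorname{Lie}T$. As $T$ is simply connected, the inverse map integrates to a homomorphism $g\mapsto(g,\rho(g))\in\widehat T$.
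\end{proof}

\begin{theorem}\label{lift}
Let $C\subset\R^n$ be a full dimensional closed convex set without lines. If $C$ is a translated cone, place its apex at the origin. Let $T$ be a triangular group of affine automorphisms of $C$. If $C$ has a $K$-lift with $K$ definable, then there is a proper $T$-equivariant lift
\[C=\pi(K'\cap L),\qquad 0^+C=\pi(K'\cap0^+L),\]
where $K'$ is a minor of $K$. If $K=\prod\psd{k_i}$, then $K'=\prod\psd{j_i}$ with $j_i\le k_i$.
\end{theorem}
\begin{proof}
Let $Y$ be the set of affine functions with infimum $0$ on $C$. Theorems \ref{dual} and \ref{main} give a nondegenerate equivariant $K'$-factorization of the slack operator.

The linear parts of the $y\in Y$ span the dual of $\R^n$, since $C$ has no lines. If $Y$ does not span all affine functions, its elements thus have a common zero, and $C$ is a cone. In that case they are linear. In both cases $\sum c_iA(x_i)=0$ implies $\sum c_ix_i=0$, by pairing with the $B(y)$. So there is a linear map $\pi$ with $\pi A(x)=x$.

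Let $L$ be the linear span of $A(C)$ if $C$ is a cone, and its affine hull otherwise. Then $y(\pi Z)=\ip{Z}{B(y)}$ for $Z\in L$, whence $\pi(K'\cap L)=C$. This lift is equivariant, and it is proper by nondegeneracy.

Clearly $\pi(K'\cap0^+L)\subset0^+C$. Conversely, let $v\in0^+C$, $x\in C$ and $b=\sum B(y_j)\in\inte (K')^*$. The points $A(x+tv)/t$ have bounded inner product with $b$ as $t\to\infty$. They therefore have a cluster point, which lies in $K'\cap0^+L$ and projects to $v$. The last statement follows from Corollary \ref{minors}.
\end{proof}

\begin{remark}\label{between}
Let $X,Y\subset\R^n$, with $Y$ spanning, and suppose $\ip{x}{y}$ has an $\psd{k}$-factorization. Make it nondegenerate by lowering $k$, and take $L=\spn A(X)$ as above. The resulting cone $\pi(\psd{k}\cap L)$ contains $X$ and lies in $Y^*$. It is closed, because $\ip{Z}{b}$ is a linear function of $\pi Z$ on $L$.
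\end{remark}

For the two basic abelian groups the equivariant factorizations are explicit. We write $t^w=\prod t_i^{w_i}$.

\begin{lemma}\label{abelian}
Let $T=\R^m$ or $T=\R_{>0}^m$. Let $A:T\to K$ be semialgebraic, with $A(tt')=\rho(t)A(t')$ for a continuous homomorphism $\rho:T\to\Aut(K)$.
\begin{enumerate}
\item If $T=\R^m_{>0}$, then $A(t)=\sum_wt^wa_w$, with at most $\dim K$ terms.
\item If $K=\psd{k}$, then $A(t)=R(t)A_0R(t)^T$, where $A_0\in\psd{k}$ and $R(t)$ is a $k\times k$ matrix. For $T=\R^m$ it is polynomial. For $T=\R_{>0}^m$ it is, in a suitable basis, diagonal with entries $t^{w_1},\dots,t^{w_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The restriction of $\rho$ to $M=\spn A(T)$ is semialgebraic. Along a coordinate subgroup put $s=t$ or $s=\log t$, respectively. A Jordan block of size $l$ and eigenvalue $\lambda$ of the generator makes the functions $s^je^{\lambda s}$, $j<l$, semialgebraic in $t$. So $\rho|_M$ is unipotent in the first case, and diagonalizable over $\R$ in the second. This gives (1).

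For (2), write $\rho$ as congruence by a representation $R$. The elliptic, hyperbolic and unipotent Jordan components of $R$ are commuting representations, and they induce those of $\rho|_M$. The two unwanted components thus act trivially on $M$ and can be dropped.
\end{proof}

\subsection{$G$ is not triangular}\label{nontri}
The failure of Theorem \ref{lift} for other groups can be seen on a familiar set.

\begin{example}\label{det}
The set $\{P\in\psd{n}\mid\det P\ge1\}$ has a semidefinite lift \cite{BN}. For $n\ge3$ it has none that is equivariant under $\mathrm{SL}_n(\R)$. Indeed, finite dimensional representations of this group are polynomial. Theorem \ref{dual}, applied to $\tr P-n$, would therefore give $\|g\|^2-n=\sum q_j(g)^2$ on $\mathrm{SL}_n(\R)$ with polynomials $q_j$. Choose them of least degree modulo $\det-1$. If the largest degree exceeded one, the leading forms of that degree would vanish on all real singular matrices. They would be divisible by $\det$, contrary to minimality. So the $q_j$ are affine. They vanish on $\mathrm{SO}(n)$, which lies in no affine hyperplane, and hence they are zero, which is absurd.
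\end{example}

In general a single circle is enough to cause the failure.

\begin{theorem}\label{converse}
Let $G$ be the identity component of a real algebraic subgroup of $\GL_n(\R)$. Consider semialgebraic kernels invariant under a semialgebraic action of $G$. The following are equivalent.
\begin{enumerate}
\item $G$ is triangular.
\item Every such kernel with an $\psd{k}$-factorization has an equivariant $\psd{j}$-factorization with $j\le k$.
\item Every such kernel with a psd factorization has an equivariant psd factorization of some size.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} and Corollary \ref{minors} show that (1) implies (2), which implies (3).

Suppose that $G$ is not triangular. Then a reductive Levi subgroup is not a split torus, so $G$ contains a circle $H$. Choose coordinates in which $H=\{g(u)\mid u\in\R\}\subset\mathrm{SO}(n)$ and $g(u)_{11}=\cos u$. Put
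\begin{gather*}
h(g)=\|g\|^2+\|g^{-1}\|^2-2n,\qquad a(g)=g_{11}+\tfrac12+2h(g),\qquad b(g)=g_{11}-2h(g),\\
F(g;\xi,\eta)=(\xi^2+\eta^2-b(g))^2+a(g)(\xi^2-\eta^2)^2.
\end{gather*}
On $X=Y=G\times\R^2$ let $S((g,z),(g',z'))=F(g'^{-1}g;z-z')$. This function is invariant under $G\times\R^2$.

\smallskip
{\it $S$ has a psd factorization.} Call a function on a product of two sets {\it sos} if it is a finite sum of squares of functions of finite rank. An sos function has a psd factorization. Sums and products of sos functions are sos, and so is any nonnegative function of one argument. It suffices to partition $X$ and $Y$ into finitely many pieces so that $S$ is sos on each product of pieces.

Write $g=tk$ and $g'=t'k'$, with $k,k'$ orthogonal and $t,t'$ upper triangular with positive diagonal. Put $\tau=t'^{-1}t$, $v=ke_1$ and $v'=k'e_1$. Below, $a,b,h$ are evaluated at $g'^{-1}g$, whose $(1,1)$ entry is $v'^T\tau v$. The entries of $\tau$ and $\tau^{-1}$ have finite rank, and $\tau_{ii}$ is positive of rank one. Hence
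\[h-\|\tau-I\|^2=\sum_{i<j}(\tau^{-1})_{ij}^2+\sum_i(\tau_{ii}-1)^2\big(2\tau_{ii}^{-1}+\tau_{ii}^{-2}\big)\]
is sos. Moreover,
\[\tfrac18+2\|\tau-I\|^2\pm v'^T(\tau-I)v=2\big\|\tau-I\pm\tfrac14v'v^T\big\|^2.\]
It follows that
\begin{equation}\label{ab}
a-\big(\ip{v}{v'}+\tfrac38\big)\quad\text{and}\quad -b+\big(\ip{v}{v'}+\tfrac18\big)\quad\text{are sos.}
\end{equation}
For $p,q\in\B$ the function $2\pm2\ip{p}{q}=|p\pm q|^2+(1-|p|^2)+(1-|q|^2)$ is sos. In particular $1+a$ is sos.

Partition the unit sphere into pieces of diameter at most $1/16$. Let $v,v'$ lie in the pieces containing $w,w'$. Since
\[\ip{v}{v'}-\ip{w}{w'}=\ip{v-w}{v'}+\ip{w}{v'-w'},\]
both functions $\frac18\pm(\ip{v}{v'}-\ip{w}{w'})$ are sos there. If $\ip{w}{w'}\ge-\frac14$, then $a$ is sos by \eqref{ab}, and so is $F$. Otherwise $-b$ is sos, and we use
\[F=(1+a)(\xi^2-\eta^2)^2+4\xi^2\eta^2-2b(\xi^2+\eta^2)+b^2.\]

\smallskip
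{\it No psd factorization of $S$ is $H$-equivariant.} Suppose one is, and restrict both arguments to $H\times\R^2$. The spaces $M,M'$ in the proof of Lemma \ref{choice} are $H$-invariant. We may thus make the choices there on $\{1\}\times\R^2$ and extend them equivariantly. The result is semialgebraic, since continuous representations of $H$ are. Theorem \ref{main} makes it equivariant under $H\times\R^2$. By Lemma \ref{abelian},
\[F(g(u);\xi,\eta)=\sum_jq_j(u;\xi,\eta)^2,\]
where each $q_j$ is a polynomial in $\xi,\eta$ with coefficients analytic in $u\in\R$. Its degree is at most two, since $F$ is a quartic.

On $H$ we have $b=\cos u$ and $a=\cos u+\frac12$. When $\cos u>0$, each $q_j$ vanishes at the four points $\xi^2=\eta^2=\frac12\cos u$. So it is a linear combination of
\[P=\xi^2+\eta^2-\cos u\quad\text{and}\quad Q=\xi^2-\eta^2.\]
This condition is a set of analytic identities among the coefficients, so it holds for every $u$. At $u=\pi$ we obtain $P^2-\frac12Q^2=\sum(\alpha_jP+\beta_jQ)^2$. The polynomials $P^2,PQ,Q^2$ are linearly independent, so $\sum\beta_j^2=-\frac12$, a contradiction.
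\end{proof}

\begin{remark}
This kernel has finite rank, so it is the slack operator of a pair of nested $G$-invariant convex cones. By Remark \ref{between}, some cone between them has a semidefinite lift. No set between them has an equivariant one: $G$ acts freely on $X$ and $Y$, so Theorem \ref{dual} would turn it into an equivariant factorization. We have not shown that the two cones can be made equal for every non-triangular $G$, as they are in Example \ref{det}. For the circle we leave this open.
\end{remark}

\section{Lifts of minimum size}\label{appl}

No symmetry is assumed of the lifts in this section.

\subsection{$C$ is the multiplicative assignment set}
By duality for the assignment problem, the set $C_n$ of the introduction is
\begin{equation}\label{exp}
C_n=\Big\{Z \;\Big|\; Z_{ij}\ge e^{u_i+v_j}\text{ for some }u,v\text{ with }\sum u_i+\sum v_j=0\Big\}.
\end{equation}
So it has a lift by $n^2$ three-dimensional exponential cones. Define the {\it size} of a product of cones as the sum of the orders of its psd factors and the dimensions of its other factors.

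\begin{theorem}\label{assign}
Let $n>d\ge3$ and $0<\varepsilon\le1$. Let $K$ be a product of psd cones and of semialgebraic cones of dimension at most $d$. If a convex set $C$ with $C_n\subset C\subset\varepsilon C_n$ has a $K$-lift, then $K$ has size at least $\binom{n}{\lceil n/d\rceil}$. Moreover,
\[\binom{n}{\lceil n/3\rceil}\le\text{psd rank of }C_n\le O(n^2)\binom{n}{\lceil n/3\rceil}.\]
\end{theorem}

The proof uses Reznick's idea of mediated sets \cite{Rez}. The final count resembles those for monotone and tropical circuits \cite{HS,JS}.

\begin{proof}
Let $T$ be the group of pairs $t=(x,y)$ of positive vectors with $\prod x_i=\prod y_j=1$, and put
\[f_\sigma(t)=\sum_ix_iy_{\sigma(i)}-\varepsilon n.\]
The matrices $xy^T$ lie in $C$. For $t'=(x',y')\in T$, the inequality $\sum_iZ_{i\sigma(i)}/(x_i'y_{\sigma(i)}')\ge\varepsilon n$ holds on $C$ by the AM--GM inequality. So the $T$-invariant kernel $(t,(t',\sigma))\mapsto f_\sigma(t/t')$ factors through a face of $K\times\R_+$.

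Apply Theorem \ref{main} and Lemma \ref{abelian}. They attach to each factor $K_j$ a set $W_j$ of exponents, independent of $\sigma$, with $|W_j|$ at most the size of $K_j$. Each $f_\sigma$ is the sum of a nonnegative monomial, coming from $\R_+$, and one nonnegative function for each $K_j$. This function is
\[\sum_{w,w'\in W_j}M_{ww'}\,t^{(w+w')/2}\ \text{ with }M\text{ psd},\qquad\text{or}\qquad\sum_{w\in W_j}c_wt^w,\]
according as $K_j$ is a psd factor or not. In the first case $M$ is the Hadamard product of the two psd factors, with equal exponents merged.

Write exponents as pairs $(p,q)\in\R^n\times\R^n$ with $\sum p_i=\sum q_j=0$. Fix $\sigma$. The positive terms of $f_\sigma$ have exponents $\nu_i=(e_i-\mathbf 1/n,\ e_{\sigma(i)}-\mathbf 1/n)$. Let $D$ be the set of $w\in\bigcup W_j$ with $M_{ww}>0$ or $c_w>0$ in some factor. We claim:
\begin{quote}
$(*)$ Each $w\in D\cup\{0\}$ other than the $\nu_i$ is a convex combination of at most $d-1$ points of $D\setminus\{w\}$.
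\end{quote}
Indeed, comparing coefficients shows that some factor contributes a negative multiple of $t^w$. In a psd factor this comes from an off-diagonal entry, so $w$ is the midpoint of two distinct points of $D$. In any other factor, $w$ lies in the Newton polytope of a nonnegative function with at most $d$ terms, whose vertices have positive coefficients. This proves $(*)$. It follows that $D$ lies in the convex hull of the $\nu_i$, so
\begin{equation}\label{perm}
q_{\sigma(i)}=p_i\quad\text{for all }i\text{ and all }(p,q)\in D.
\end{equation}

Suppose that for every $w=(p,q)\in D\cup\{0\}$, more than $(1-1/d)n$ coordinates of $p$ have a common value $\tau(w)$. Any $d$ such sets of coordinates intersect, so $\tau$ respects the convex combinations in $(*)$. We have $\tau(0)=0$ and $\tau(\nu_i)=-1/n$. An extreme point of the convex hull of the maximizers of $\tau$ then contradicts $(*)$.

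Hence $D$ contains a point $(p,q)$ for which every level set of $p$ has size at most $(1-1/d)n$. As $d\ge3$, some union $I$ of these level sets has $n/d\le|I|\le(1-1/d)n$. By \eqref{perm}, $(p,q)$ and $I$ determine $\sigma(I)$. So one point of $\bigcup W_j$ serves in this way for at most $n!/\binom{n}{\lceil n/d\rceil}$ permutations. This proves the lower bounds.

For the upper bound let $n\ge5$ and $s=\lceil n/3\rceil$. Split the rows into intervals $I_1,I_2,I_3$ of sizes $s,s,n-2s$. For $|I|=|J|>0$ put $\beta(I,J)=(\mathbf 1_I,\mathbf 1_J)/|I|\in\R^{2n}$. If $(I,J)$ is the disjoint union of $(I',J')$ and $(I'',J'')$, then $\beta(I,J)$ is one of the $|I|+1$ equally spaced points from $\beta(I',J')$ to $\beta(I'',J'')$. Let $W$ consist of all $\beta(\{i\},\{j\})$ and of these equally spaced points, for all column sets, in two cases:
\begin{itemize}
\item $I$ is an initial segment of some $I_l$, and $I''$ is its last element;
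\item $I=[n]=\{1,\dots,n\}$ and $I''=I_3$.
\end{itemize}
Then $|W|=O(n^2)\binom ns$. Consider the constraints
\[\big(m_{(w+w')/2}\big)_{w,w'\in W}\text{ is psd},\qquad m_{\beta([n],[n])}=1,\qquad Z_{ij}\ge m_{\beta(\{i\},\{j\})}.\]
For $Z\in C_n$ they are satisfied by $m_w=\exp\ip{w}{(u,v)}$, with $u,v$ from \eqref{exp}. Conversely, the $2\times2$ minors make $m$ log-convex along equally spaced points of $W$. Thus $\mu(I,J)=m_{\beta(I,J)}^{|I|}$ satisfies $\mu(I,J)\le\mu(I',J')\mu(I'',J'')$ for the listed splittings. The same holds for $I'=I_1$ and $I''=I_2$, since then $\beta(I,J)$ is a midpoint. Splitting the columns according to $\sigma$ gives $1\le\prod_iZ_{i\sigma(i)}$.
\end{proof}

\subsection{$C$ is a symmetric cone}
An irreducible symmetric cone of rank $n\ge2$ is the cone of psd Hermitian $n\times n$ matrices over a space $\D$ of dimension $d$ \cite{FK}. Here $\D$ is any Euclidean space if $n=2$, which gives the Lorentz cones. Otherwise it is $\R$, $\mathbb C$, $\mathbb H$, or, for $n=3$, the octonions $\mathbb O$. The real case of the next theorem is classical, and the Lorentz case is due to Li and Shu \cite{LS}. In the complex case, an asymptotic gap of $\sqrt2$ between real and complex psd rank was shown in \cite{LWW}.

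\begin{theorem}\label{symm}
The psd rank of the exceptional cone of rank $3$ over $\mathbb O$ is $17$. Every other irreducible symmetric cone of rank $n\ge2$ has psd rank $\lceil2\sqrt d\,\rceil+(n-2)d$. Over $\R,\mathbb C,\mathbb H$ this equals $n$, $2n-1$, $4n-4$.
\end{theorem}

\begin{proof}
Put $r=n-2$. For $x,y\in\D^r$ and $z,z'\in\D$, let $v=(1,x,z)$ and $v'=(\bar z',\bar y,1)$. The matrices $vv^*$ generate a dense set of extreme rays, as do the matrices $v'v'^*$. Their inner product is
\[S=|z+y\cdot x+z'|^2,\qquad y\cdot x=\sum y_lx_l.\]
Over $\mathbb O$ this identity uses only that the real part of a triple product is associative and cyclic.

{\it Upper bounds.} The map $v\mapsto vv^*$ is quadratic on $\R\times\D^{n-1}$. By Remark \ref{between} it gives a lift of size $1+(n-1)d$. This is the stated value over $\R$ and $\mathbb C$, and for the exceptional cone. For Lorentz cones see \cite{LS}. Over $\mathbb H$, the kernel $S$ is the sum of the squares of
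\[\operatorname{Re}(wzu)+\sum_l\operatorname{Re}\big((wy_l)(x_lu)\big)+\operatorname{Re}(wz'u),\qquad u\in\{1,i\},\ w\in\{1,j\}.\]
This expression is an inner product $\ip{\alpha_u(x,z)}{\beta_w(y,z')}$ in $\R^2\oplus\R^{4r}\oplus\R^2$. Take $A=\sum_u\alpha_u\alpha_u^T$ and $B=\sum_w\beta_w\beta_w^T$.

{\it Lower bounds.} The kernel is invariant under the triangular group generated by the maps sending $(x,z;y,z')$ to
\begin{gather*}
(x+\alpha,z;\,y,z'-y\cdot\alpha),\qquad(x,z+\beta\cdot x;\,y-\beta,z'),\\
(x,z+\gamma;\,y,z'-\gamma),\qquad(sx,s^2z;\,sy,s^2z'),
\end{gather*}
where $\chi=s^4$ for the last map. If the cone has psd rank $k$, Theorem \ref{main} gives an equivariant factorization, with a representation $R$ of dimension at most $k$. Write $A(0)=UU^T$ and $B(0)=WW^T$, where $U$ has $a$ independent columns and $W$ has $b$. Put
\[Q(\alpha,\beta,\gamma)=W^TR(\gamma)R(\beta)R(\alpha)U.\]
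Then $\|Q\|^2=|\gamma+\beta\cdot\alpha|^2$. So the derivative of $Q$ in $\gamma$ at the origin is a linear isometry $\Psi:\D\to\R^{b\times a}$. Hence $ab\ge d$ and $a+b\ge\lceil2\sqrt d\,\rceil$. The bilinear part of the identity $Q(\alpha,\beta,-\beta\cdot\alpha)=0$ is
\begin{equation}\label{bil}
W^T\dot R(\beta)\dot R(\alpha)U=\Psi(\beta\cdot\alpha),
\end{equation}
where $\dot R$ is the derived representation.

Let $\Delta$ represent the dilation $s=2$. Let $V_i$ be the sum of its generalized eigenspaces for eigenvalues of modulus $2^i$. Equivariance gives
\[\Delta A(0)\Delta^T=A(0),\qquad \Delta^TB(0)\Delta=16B(0),\qquad \Delta\dot R(\alpha)=2\dot R(\alpha)\Delta.\]
So the range of $U$ lies in $V_0$, the range of $\dot R(\alpha)U$ lies in $V_1$, and $\dim V_2\ge b$.

Write $\Psi_{ij}(\gamma)=\ip{c_{ij}}{\gamma}$; the $c_{ij}$ span $\D$. For $r>0$ let $L_c$ be left multiplication by $c$, and let $\varrho$ be the rank of the block matrix $(L_{c_{ij}})$. We have $\ip{c}{\beta_l\alpha_l}=\ip{L_c\bar\alpha_l}{\beta_l}$, so \eqref{bil} factors a bilinear form of rank $r\varrho$ through $V_1$. Therefore
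\[k\ge a+b+r\varrho,\qquad\varrho\ge d.\]
This settles all cones but the exceptional one.

For that cone suppose $k\le16$. As $a+b\ge6$, we have $\varrho\le10$. We may assume $c_{11}\ne0$. Put $P_{ij}=L_{c_{ij}}L_{c_{11}}^{-1}$. These matrices span an $8$-dimensional space $\mathcal J$ of multiples of orthogonal matrices. It has a basis $I,J_1,\dots,J_7$, with the $J_l$ skew, orthogonal and anticommuting. Taking Schur complements shows that $P_{ij}-P_{i1}P_{1j}$ has rank at most $2$.

Suppose $I,P_{i1},P_{1j}$ are independent. For a suitable basis, $J_1J_2$ then agrees with some $P\in\mathcal J$ on a subspace of dimension $6$. So $P^TJ_1J_2$ is orthogonal with trace at least $4$. But its trace is zero, because a product of one, two or three distinct $J_l$ anticommutes with some generator.

Thus $I,P_{i1},P_{1j}$ are always dependent. Their span is then an algebra contained in $\mathcal J$. Since nonzero elements of $\mathcal J$ are invertible, $P_{ij}=P_{i1}P_{1j}$. If the first row and the first column both contained a non-scalar matrix, all $P_{ij}$ would lie in one plane. So one of the two spans $\mathcal J$. Then $a+b\ge9$ and $k\ge17$, a contradiction.
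\end{proof}

\subsection{$C$ is the cone of Lorentz-positive maps}
Let $\mathcal P_p$ be the cone of linear maps that send the Lorentz cone in $\R^{p+2}$ into itself. Hildebrand \cite{Hil} constructed a semidefinite lift of size $(p+1)^2$. Counting dimensions gives only a lower bound linear in $p$.

\begin{theorem}\label{lorentz}
For $p\ge2$, every lift of $\mathcal P_p$ to a product of psd cones has a block of order at least $p^2/4$.
\end{theorem}
\begin{proof}
Parametrize a dense set of extreme rays of the Lorentz cone by $(1,x,|x|^2)$. Then $\mathcal P_p$ is the cone of nonnegative polynomials in $\spn\{1,x_i,|x|^2\}\otimes\spn\{1,y_j,|y|^2\}$. The kernel $((x,y),f)\mapsto f(x,y)$ is invariant under the translations of $\R^{2p}$. Let $k$ be the largest order of a block. By Theorem \ref{main} and Lemma \ref{abelian}, there are finitely many spaces of polynomials, each of dimension at most $k$, such that every $f\in\mathcal P_p$ is a sum of squares of their elements. They are the spaces $\{w^TR(x,y)u\}_w$, one for each term of a decomposition $A_0=\sum uu^T$ in each block.

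For orthogonal $O$ take $f=1-2\ip{x}{Oy}+|x|^2|y|^2$. It is a quartic unchanged by $(x,y)\mapsto(sx,y/s)$. So a polynomial with square at most $f$ has the form $c+x^TMy$. One of our spaces contains such a polynomial with $c\ne0$, and we rescale it to have $c=-1$. It vanishes at $x=Oy/|y|^2$, which means that $O^TM=I+\Omega$ with $\Omega$ skew. Then
\[\Omega^2=I-M^TM,\qquad O=M(I+\Omega)^{-1}.\]
Given $M$, the matrix $\Omega$ is determined by orthogonal complex structures on the eigenspaces of $\Omega^2$ with nonzero eigenvalue. If these have dimensions $2m_i$, the choices form a set of dimension $\sum m_i(m_i-1)\le p^2/4-p/2$. The matrix $M$ ranges over finitely many spaces of dimension at most $k$, and every orthogonal $O$ must occur. Hence $p(p-1)/2\le k+p^2/4-p/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BN} A. Ben-Tal and A. Nemirovski. {\it Lectures on Modern Convex Optimization}. SIAM, 2001.
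\bibitem{Ben} J.-P. Benz\'ecri. Sur les vari\'et\'es localement affines et localement projectives. {\it Bull. Soc. Math. France}, 88, 1960.
\bibitem{BKM} R. G. Bettiol, M. Kummer, and R. A. E. Mendes. Two results on the convex algebraic geometry of sets with continuous symmetries. arXiv:2408.03231.
\bibitem{BKT} M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
\bibitem{Bor} A. Borel. {\it Linear Algebraic Groups}. Springer, second edition, 1991.
\bibitem{BDP} J. Bri\"et, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. {\it Math. Program.}, 153, 2015.
\bibitem{BPT} A. Brown, K. Pashkovich, and L. Tun\c{c}el. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025.
\bibitem{vdD} L. van den Dries. {\it Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
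\bibitem{FK} J. Faraut and A. Kor\'anyi. {\it Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{FSP} H. Fawzi, J. Saunderson, and P. A. Parrilo. Equivariant semidefinite lifts and sum-of-squares hierarchies. {\it SIAM J. Optim.}, 25, 2015.
\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. {\it Math. Oper. Res.}, 38, 2013.
\bibitem{HS} C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
\bibitem{Hil} R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. {\it Linear Multilinear Algebra}, 59, 2011.
\bibitem{JS} M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. {\it J. ACM}, 29, 1982.
\bibitem{KPT} V. Kaibel, K. Pashkovich, and D. O. Theis. Symmetry matters for sizes of extended formulations. {\it SIAM J. Discrete Math.}, 26, 2012.
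\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In {\it Proc. STOC}, 2015.
\bibitem{LWW} T. Lee, Z. Wei, and R. de Wolf. Some upper and lower bounds on PSD-rank. arXiv:1407.4308.
\bibitem{LS} G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089.
\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
\bibitem{Rez} B. Reznick. Forms derived from the arithmetic-geometric inequality. {\it Math. Ann.}, 283, 1989.
\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. {\it SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem{Vin} E. B. Vinberg. The Morozov--Borel theorem for real Lie groups. {\it Soviet Math. Dokl.}, 2, 1961.
\bibitem{WZ} C. Wang and L. Zhi. Lifts of non-compact convex sets and cone factorizations. arXiv:1501.00115.
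\bibitem{Wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.}, 9, 1996.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. {\it J. Comput. System Sci.}, 43, 1991.
\end{thebibliography}

\end{document}
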